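# Gaussian MMD Gradient Flow: Global Convergence and Minimax Optimal Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution learning by the Wasserstein gradient flow of the maximum mean discrepancy (MMD) with a Gaussian kernel, without injected noise or explicit regularization. Existing convergence guarantees for this flow rest on unverified conditions on its trajectory. On the $d$-dimensional torus, we prove that the flow converges from any positive analytic initial density to any positive target density of Sobolev smoothness $\beta>2+d/2$. The bandwidth only has to lie below a constant determined by the initialization and the class of targets. We also determine the worst-case rate of convergence. When the target is replaced by $n$ samples, early stopping yields the minimax rate $n^{-\beta/(2\beta+d)}$ in $L^2$ and, for $d\ge3$, the minimax rate $n^{-(\beta+1)/(2\beta+d)}$ in Wasserstein distance. The bandwidth need not shrink with $n$. The Wasserstein guarantee extends to gradient descent on finitely many particles.

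## 1 Introduction

Many generative methods learn a distribution by moving particles from a simple reference measure towards the data. The maximum mean discrepancy (Gretton et al., 2012) is a natural objective for this purpose, since it and its gradient are explicit sums of kernel evaluations. The resulting dynamics, the *MMD gradient flow* of Arbel et al. (2019), is
$$\partial_t\mu_t=\operatorname{div}\big(\mu_t\nabla K(\mu_t-\alpha)\big),$$
where $K$ is convolution with the kernel and $\alpha$ is the target measure. Variants of this flow underlie practical generative models (Hertrich et al., 2024; Galashov et al., 2025).

The objective is not convex along Wasserstein geodesics, and it has stationary points other than the target. Arbel et al. (2019) prove convergence if a weighted negative Sobolev distance between $\mu_t$ and $\alpha$ stays bounded for all time. Whether this happens was left open. They, and later Chen et al. (2025), therefore modify the dynamics by injecting noise or changing the objective. For the unmodified flow, progress has relied on kernels with polynomially decaying spectrum. Boufadène and Vialard (2025) obtain global convergence for the Coulomb kernel, and Chizat et al. (2026) obtain local convergence for Riesz kernels of higher order. To our knowledge, there is no corresponding theorem for the Gaussian kernel and targets of finite smoothness, even locally.

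A second question is statistical. In practice $\alpha$ is an empirical measure, so the global minimizer reproduces the training sample, and any gain from smoothness must come from the trajectory. Minimax rates are known for adversarial and diffusion models (Liang, 2021; Oko et al., 2023; Stéphanovitch et al., 2024), but these concern empirical risk minimizers over constrained classes. Yang and E (2022) study early stopping for a linear evolution of the density. None of these results says whether transporting mass along the MMD gradient learns a distribution at the optimal rate.

**Our Contribution.** We answer both questions for smooth positive densities on the torus and all sufficiently small bandwidths.

For the population flow, we prove convergence without assuming that the initialization is close to the target. The density stays bounded above and below for all time, which verifies the condition of Arbel et al. (2019). The worst-case $L^2$ error at time $t$ is of exact order $(\sigma^2/\log t)^{\beta/2}$, where $\sigma$ is the bandwidth.

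For the empirical flow, we give a stopping time that attains the minimax rates. One formula covers all bandwidths from order $n^{-1/(2\beta+d)}\sqrt{\log n}$ up to a constant, and the rates do not saturate as $\beta$ grows. For an arbitrary fixed bandwidth, the same rates hold for targets near the initialization.

For particle gradient descent, we show that the numbers of particles and steps need only be polynomial in the stopping time.

**Organization.** **Section 2** describes the model, its linearization and the algorithms. **Section 3** states the results, and **Section 4** relates them to earlier work. The proofs are in **Appendices A–D**.

**Notation.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure, with $L^2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Fourier coefficients are written $\hat f(\xi)$, $\xi\in\mathbb Z^d$, and $P_M$ projects onto the frequencies $|\xi|\le M$. We use the seminorms
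$$\|f\|_s^2=\sum_{\xi\ne0}|\xi|^{2s}|\hat f(\xi)|^2,\qquad [f]_s=\sum_{\xi\ne0}|\xi|^s|\hat f(\xi)|.$$
The quadratic Wasserstein distance is $W_2$. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and on the quantities $\beta,R,a,\mu_0$ introduced below. They may change from line to line.

## 2 Distribution Learning by MMD Gradient Flow

### 2.1 Setting

**Statistical Model.** We observe independent samples $X_1,\dots,X_n$ from a density $\nu^\dagger$ on $\mathbb T^d$, and write $\nu_n=\frac1n\sum_i\delta_{X_i}$.

**Assumption 2.1 (Target).** For some $\beta>2+d/2$, $R>0$ and $a\in(0,1)$, the density $\nu^\dagger$ belongs to
$$\mathcal P(R,a)=\Big\{\nu:\ \textstyle\int\nu=1,\ \ \nu\ge a,\ \ \|\nu\|_\beta\le R\Big\}.$$

**Assumption 2.2 (Initialization).** The initial probability density $\mu_0$ is strictly positive and real analytic.

The uniform density and wrapped Gaussians are admissible initializations.

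**Kernel and Flow.** For $\sigma>0$, let $K$ be convolution with the periodic Gaussian kernel $\sum_\xi e^{-\sigma^2|\xi|^2}e^{i\xi\cdot x}$. Its square root $G$ has Fourier multiplier $g(\xi)=e^{-\sigma^2|\xi|^2/2}$, and $\mathrm{MMD}(\mu,\alpha)=\|G(\mu-\alpha)\|$. The flow towards a probability measure $\alpha$ is
$$\partial_t\mu_t=\operatorname{div}(\mu_t\nabla\phi_t),\qquad \phi_t=K(\mu_t-\alpha).\tag{2.1}$$
Since the kernel is smooth, there is a unique global solution. It is the image of $\mu_0$ under the characteristics $\dot x_t=-\nabla\phi_t(x_t)$ (Arbel et al., 2019), and is therefore smooth. Writing $\mathcal E(t)=\mathrm{MMD}^2(\mu_t,\alpha)$, we have
$$\mu_t(x_t)=\mu_0(x_0)\exp\Big(\int_0^t\Delta\phi_\tau(x_\tau)\,d\tau\Big),\qquad \mathcal E'(t)=-2\int\mu_t|\nabla\phi_t|^2.\tag{2.2}$$

### 2.2 Linearization and Tangent Operator

Let $m$ be a density bounded above and away from zero, and put $\mathcal L_m\psi=-\operatorname{div}(m\nabla\psi)$. The mean-zero elements of $H^{-1}$ form a Hilbert space $\mathcal H_m$ with inner product $\langle f,\mathcal L_m^{-1}f'\rangle$. Its norm is equivalent to $\|\cdot\|_{-1}$. The map $G:\mathcal H_m\to L^2$ is bounded and has adjoint $G^*=\mathcal L_mG$.

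**Definition 2.3 (Tangent Operator).** The tangent operator at $m$ is $\mathcal T_m=G^*G=\mathcal L_mK$.

In this notation, (2.1) reads $\partial_t\mu_t=-\mathcal T_{\mu_t}(\mu_t-\alpha)$. By the spectral theorem, $e^{-t\mathcal T_m}$ is a contraction on $\mathcal H_m$, and $e^{-t\mathcal T_m}G^*$ has norm at most $t^{-1/2}$. Hence, for $f\in\mathcal H_m$ and every trigonometric polynomial $\psi$,
$$\|e^{-t\mathcal T_m}f\|_{-1}\le C\|f\|_{-1},\qquad \|e^{-t\mathcal T_m}\mathcal L_m\psi\|_{-1}\le Ct^{-1/2}\|G^{-1}\psi\|.\tag{2.3}$$
Here $C$ depends only on the upper and lower bounds for $m$.

### 2.3 Early Stopping and Particle Gradient Descent

**Early-Stopped Flow.** The estimator is $\mu_{T_n}$, where $\mu_t$ solves (2.1) with $\alpha=\nu_n$ and
$$T_n=\exp\big(\sigma^2n^{2/(2\beta+d)}\big).\tag{2.4}$$

**Particle Gradient Descent.** Draw $Z_1^0,\dots,Z_p^0$ independently from $\mu_0$, independently of the data. With step size $\eta$, iterate
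$$Z_i^{j+1}=Z_i^j-\eta\,\nabla K(\mu^{p,j}-\nu_n)(Z_i^j),\qquad \mu^{p,j}=\frac1p\sum_{i=1}^p\delta_{Z_i^j}.\tag{2.5}$$

## 3 Main Results

Assumptions 2.1 and 2.2 are in force throughout. There are constants $\sigma_0\in(0,1)$ and $B\ge1$, depending only on $d,\beta,R,a,\mu_0$, for which the following statements hold.

### 3.1 Gradient Flow

We begin with the population flow. The proofs for this subsection are in Appendix B.

**Theorem 3.1 (Global Convergence).** *Let $0<\sigma\le\sigma_0$ and $\alpha=\nu^\dagger$. For all $t\ge0$,*
$$c\le\mu_t\le C,\qquad \mathrm{MMD}^2(\mu_t,\nu^\dagger)\le\frac C{1+t}.$$
*For all $t\ge\sigma^{-B}$,*
$$\|\mu_t-\nu^\dagger\|\le C\Big(\frac{\sigma^2}{\log t}\Big)^{\beta/2},\qquad W_2(\mu_t,\nu^\dagger)\le C\Big(\frac{\sigma^2}{\log t}\Big)^{(\beta+1)/2}.\tag{3.1}$$
*For each such $t$, some $\nu^\dagger\in\mathcal P(R,a)$ satisfies the reverse of both inequalities in (3.1), with $c$ in place of $C$.*

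The proof shows that, at time $t$, the flow has learned the frequencies up to order $\sigma^{-1}\sqrt{\log t}$ and has created almost nothing above a constant multiple of this level. Time therefore acts as a regularization parameter. To state the statistical consequence, set
$$r_n=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-(\beta+1)/(2\beta+d)},&d\ge3.\end{cases}$$

**Theorem 3.2 (Rate of Convergence).** *Let $n\ge3$, $\alpha=\nu_n$ and*
$$n^{-1/(2\beta+d)}\sqrt{B\log n}\le\sigma\le\sigma_0.\tag{3.2}$$
*With probability at least $1-\exp(-n^{d/(2\beta+d)})$, we have $c\le\mu_t\le C$ for all $t\le T_n$, and*
$$\|\mu_{T_n}-\nu^\dagger\|^2+\mathrm{KL}(\nu^\dagger\,\|\,\mu_{T_n})\le Cn^{-2\beta/(2\beta+d)}.$$
*Moreover, $\mathbb E\,W_2(\mu_{T_n},\nu^\dagger)\le Cr_n$.*

The first rate is the classical minimax rate for density estimation (Giné and Nickl, 2016). The Wasserstein rate is minimax for $d\ne2$, and is within a factor $\sqrt{\log n}$ of the lower bound for $d=2$ (Niles-Weed and Berthet, 2022; Divol, 2022). For comparison, when $d\ge3$ the global minimizer $\nu_n$ of the objective has Wasserstein error at least $cn^{-1/d}$.

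The restriction $\sigma\le\sigma_0$ serves only to bring the flow near the target.

**Corollary 3.3 (Arbitrary Bandwidth).** *For every fixed $\sigma>0$ there is $\varepsilon>0$ with the following property. If $\|\nu^\dagger-\mu_0\|_{-1}\le\varepsilon$, then (3.1) holds for all sufficiently large $t$, and the conclusions of Theorem 3.2 hold for all sufficiently large $n$. Here $\varepsilon$, the constants and the thresholds may also depend on $\sigma$.*

### 3.2 Particle Gradient Descent

The Wasserstein guarantee survives discretization in space and time. The proof is in Appendix C.

**Theorem 3.4.** *Let $n\ge3$ and assume (3.2). Let $p\ge T_n^{d+12}$ and $\eta\le T_n^{-8}$, with $T_n/\eta$ an integer. Then the iterates (2.5) satisfy*
$$\mathbb E\,W_2\big(\mu^{p,\,T_n/\eta},\nu^\dagger\big)\le Cr_n.$$

At the smallest bandwidth in (3.2) we have $T_n=n^B$, so polynomially many particles and steps suffice. The exponents have not been optimized.

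## 4 Discussion of Results

**Convergence of MMD flows.** The bound of Arbel et al. (2019) assumes that $\sup_t\|\mu_t-\nu^\dagger\|_{\mathcal H_{\mu_t}}$ is finite. The density bounds in Theorem 3.1 imply this assumption. The closest unconditional results we know are those of Chizat et al. (2026), who study the objective $\|\mu-\nu^\dagger\|_{-s}^2$ on the torus. They prove global convergence for $s=1$ and local convergence for $s>1$. Our results concern a kernel with superexponentially decaying spectrum, allow a distant initialization, and give optimal rates from samples.

**Small bandwidths.** As $\sigma\to0$, equation (2.1) formally becomes a porous medium equation with drift. Limits of this kind are the basis of blob methods (Lions and Mas-Gallic, 2001; Carrillo et al., 2019; Craig et al., 2023), and we use this idea during an initial period of length $\log^2(1/\sigma)$. Such an approximation leaves an error depending on $\sigma$. Removing that error at fixed bandwidth requires the separate long-time argument of Appendix B.3.

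**Nonlinear iterative regularization.** That argument compares the dynamics with those of a fixed tangent operator, bounds the remainder by a product of two small quantities, and proceeds by induction up to the stopping time. This technique is due to Hanke et al. (1995) and was developed for random samples by Abhishake et al. (2024). Their theorems assume a Hölder source condition, which excludes general Sobolev targets when the kernel is Gaussian. We instead refreeze the tangent operator on successive time intervals. On each interval we establish an approximate source condition, using propagation of analyticity in the manner of Bardos and Benachour (1977) and the exponential weights of Combes and Thomas (1973). The particle estimate exploits the sign of the linearized interaction, as does the analysis of neural networks by Glasgow et al. (2025).

**Limitations.** We require a periodic domain, a positive target and $\beta>2+d/2$. The stopping time depends on $\beta$, and $\sigma_0$ is not explicit. We do not settle convergence when the bandwidth is large and the initialization is far from the target.

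## Appendix A. Preliminaries

### A.1 Notation

Set
$$\gamma=\tfrac15\min\{1,\beta-2-d/2\},\qquad b=10(\beta+d).$$
We assume $\sigma\le\bar\sigma$ and allow constants to depend on $\bar\sigma$. Except in the proof of Corollary 3.3, $\bar\sigma=1$. Fix a time $t_\star\ge\sigma^{-b}$ and define
$$\bar t=\max\{t,t_\star\},\qquad N(t)=\frac{\sqrt{\log\bar t}}\sigma,\qquad N_0=N(t_\star),$$
$$h(M)=\frac{\gamma\log M}M,\qquad \Lambda(t)=\int_0^t[\phi_\tau]_{2+\gamma}\,d\tau.$$
We always assume that $t_\star$ exceeds a sufficiently large constant. Then $N_0$ is large as well.

### A.2 Preliminary Results

For $M\ge1$, the Cauchy–Schwarz inequality gives
$$\begin{gathered}[f]_s\le C\|f\|_r\quad(r>s+d/2),\qquad [P_Mf]_s\le CM^{s-r+d/2}\|f\|_r\quad(r\le s),\\ [f-P_Mf]_0\le CM^{d/2-\beta}\|f\|_\beta.\end{gathered}\tag{A.1}$$
The function $r\mapsto h(M)r-\gamma\log r$ is convex. Checking the endpoints gives
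$$e^{h(M)r}\le2r^\gamma\qquad(1\le r\le M).\tag{A.2}$$

**Lemma A.1 (Kernel Tail).** *For $t\ge0$ and $N=N(t)$,*
$$N^{b/2}\le\bar t,\qquad 2\sum_{|\xi|>3N}|\xi|^{\beta+2}e^{h(3N)|\xi|-\sigma^2|\xi|^2}\le\bar t^{\,-5}.$$

*Proof.* First, $N\le\bar t^{\,1/b}\sqrt{\log\bar t}\le\bar t^{\,2/b}$. For $|\xi|>3N$, the identity $\sigma^2N^2=\log\bar t$ gives
$$h(3N)|\xi|\le\sigma^2|\xi|^2/6,\qquad e^{-2\sigma^2|\xi|^2/3}\le\bar t^{\,-6}.$$
The remaining sum satisfies $\sum_\xi|\xi|^{\beta+2}e^{-\sigma^2|\xi|^2/6}\le C\sigma^{-\beta-2-d}\le C\bar t^{\,1/2}$. ∎

The next lemma shows that the density is almost a trigonometric polynomial as long as $\Lambda$ is bounded. It holds for every target $\alpha$.

**Lemma A.2 (Frequency Localization).** *Suppose $\Lambda(t)\le\bar\Lambda$, and put $N=N(t)$. There are constants $c,C$ and $A_0\ge1$, depending also on $\bar\Lambda$, such that*
$$c\le\mu_t\le C,\qquad [\mu_t-P_{A_0N}\mu_t]_1\le N^{-\beta-1}.$$

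*Proof.* The first claim follows from (2.2). Let $h=h(3N)$. Since $N_0$ is large, $\mu_0$ is holomorphic and bounded by $C$ on the strip $|\operatorname{Im}z|\le h$. Each $\phi_\tau$ is entire. On this strip, its Hessian and Laplacian are bounded by
$$\lambda(\tau)=\sum_\xi|\xi|^2e^{h|\xi|}|\hat\phi_\tau(\xi)|\le2[\phi_\tau]_{2+\gamma}+\bar t^{\,-5}.$$
Here we used (A.2) for $|\xi|\le3N$, and Lemma A.1 with $|\hat\mu_\tau-\hat\alpha|\le2$ otherwise. Thus $\int_0^t\lambda\le2\bar\Lambda+1$.

The gradient of $\phi_\tau$ is real at real points, so $|\operatorname{Im}\nabla\phi_\tau(z)|\le\lambda(\tau)|\operatorname{Im}z|$ on the strip. By Gronwall's inequality, a backward characteristic started at time $t$ with $|\operatorname{Im}z|<he^{-2\bar\Lambda-1}$ stays in the strip until time zero. It depends holomorphically on $z$. Formula (2.2) therefore extends $\mu_t$ holomorphically to the smaller strip, with bound $C$.

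Shifting the contour gives $|\hat\mu_t(\xi)|\le Ce^{-ch|\xi|}$. Consequently,
$$[\mu_t-P_{A_0N}\mu_t]_1\le Ch^{-d-1}e^{-chA_0N/2}\le CN^{d+1}(3N)^{-c\gamma A_0/6}.$$
A sufficiently large $A_0$ gives the claim. ∎

## Appendix B. Proofs for the Gradient Flow

Until Section B.4, we fix a horizon $T\ge t_\star$ and assume that
$$\nu:=P_{3N(T)}\alpha\in\mathcal P(R,a).\tag{B.1}$$
In particular, $\nu$ is smooth. Put $u_t=\mu_t-\nu$ and $\zeta=K(\nu-\alpha)$. By Lemma A.1,
$$\phi_t=Ku_t+\zeta,\qquad[\zeta]_{\beta+2}\le T^{-5},\qquad\|G(\nu-\alpha)\|^2\le T^{-5}.\tag{B.2}$$
We use the Sobolev indices
$$l=1+d/2+2\gamma,\qquad k=1+d/2+5\gamma\le\beta-1.$$

### B.1 The Equation at Zero Bandwidth

**Lemma B.1.** *The equation $\partial_t\rho=\operatorname{div}(\rho\nabla(\rho-\nu))$ with $\rho_0=\mu_0$ has a global smooth solution. For all $t\ge0$,*
$$\rho_t\ge c,\qquad\|\rho_t\|_k\le C,\qquad\|\rho_t-\nu\|\le Ce^{-ct}.$$

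*Proof.* Write $v=\rho-\nu$, so that $\partial_tv=\operatorname{div}(\rho\nabla v)$.

**Step 1: Existence.** We use the classical local existence, Hölder and Schauder theorems for uniformly parabolic equations (Ladyzhenskaya et al., 1968, Chapters III–V). A smooth positive solution exists locally. The maximum principle gives $\|v_t\|_\infty\le\|v_0\|_\infty\le C$. At a spatial minimum of $\rho$ we have $\partial_t\rho\ge-\rho\Delta\nu$, so $\rho_t\ge ce^{-Ct}$.

On any interval $[0,t]$ on which $\rho\ge c'>0$, the De Giorgi–Nash theorem bounds a parabolic Hölder norm of $v$, and hence of $\rho$. Since $\|\nu\|_{C^{2,\gamma}}\le C$, the linear equation
$$\partial_t(\rho^2)=\rho\,\Delta(\rho^2)-\nabla\nu\cdot\nabla(\rho^2)-2(\Delta\nu)\rho^2$$
has Hölder coefficients. Schauder estimates then bound $\rho$ in $C^{2,\theta}$ for some $\theta>0$. These estimates are local in time, so the bound depends on $c'$ but not on the length of the interval. In particular, the solution is global.

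**Step 2: Decay in $L^2$.** Let $\tilde v=\max\{v,-a/2\}$. We have $\rho\ge a/2$ wherever $v\ge-a/2$. Poincaré's inequality gives
$$\frac d{dt}\|v\|^2\le-a\|\nabla\tilde v\|^2\le-a\big\|\tilde v-\textstyle\int\tilde v\big\|^2.$$
Since $v$ is bounded and has mean zero,
$$c\|v\|^2\le\langle v,\tilde v\rangle\le\|v\|\,\big\|\tilde v-\textstyle\int\tilde v\big\|.$$
Hence $\|v_t\|\le Ce^{-ct}$.

**Step 3: Uniform positivity.** We use De Giorgi's iteration. For $i\ge0$, set
$$\ell_i=\tfrac a2(1-2^{-i-1}),\qquad\epsilon_i=\ell_{i+1}-\ell_i=a2^{-i-3},\qquad v_i=\min\{(-v-\ell_i)_+,\epsilon_i\}.$$
Let $H_i$ vanish on $[-\ell_i,\infty)$ and satisfy $H_i'(v)=-v_i$. Put $y_i(t)=\int H_i(v_t)$. Since $\rho\ge a/2$ wherever $\nabla v_i\ne0$,
$$y_i'\le-\tfrac a2\|\nabla v_i\|^2.$$
Moreover, $H_i(v)\ge v_i^2/2$. As $v$ is bounded, we also have $H_{i+1}(v)\le C(v_i/\epsilon_i)^{2+2/d}$.

Fix $\tau\ge0$, and put $\tau_i=\tau+1-2^{-i}$ and $Y_i=y_i(\tau_i)$. At some time in $[\tau_i,\tau_{i+1}]$ we have $\|v_i\|^2+\|\nabla v_i\|^2\le C2^iY_i$. The embedding $H^1\subset L^{2+2/d}$ and the monotonicity of $y_{i+1}$ give
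$$Y_{i+1}\le C_0^{\,i+1}Y_i^{1+1/d}$$
for a constant $C_0\ge5$.

By Step 2, $Y_0\le\|v_\tau\|^2\le C_0^{-d(d+1)}$ whenever $\tau$ exceeds a constant. Induction then yields $Y_i\le C_0^{-di}Y_0$. The set $\{v_{\tau+1}<-a/2\}$ has measure at most $2\epsilon_i^{-2}Y_i$, which tends to zero. Thus $\rho_t\ge a/2$ for all $t$ beyond a constant. With Step 1, this proves $\rho_t\ge c$ and $\|\rho_t\|_{C^2}\le C$ for all $t$.

**Step 4: Sobolev bound.** Let $r=\lceil k\rceil\le\beta$. For a derivative $\partial^r$ of order $r$, Moser's inequality (Majda and Bertozzi, 2002, Chapter 3) states that
$$\|\partial^r(\rho\nabla v)-\rho\,\partial^r\nabla v\|\le C\big(\|\nabla\rho\|_\infty\|v\|_r+\|\rho\|_r\|\nabla v\|_\infty\big).$$
The right side is at most $C(1+\|v\|_r)$. Interpolating with $\|v\|\le C$, we obtain
$$\frac d{dt}\|v\|_r^2\le-c\|v\|_{r+1}^2+C(1+\|v\|_r^2)\le-c\|v\|_r^2+C.$$
This bounds $\|\rho_t\|_k$ uniformly in time. ∎

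### B.2 The Initial Phase

In this subsection $t_\star=\sigma^{-b}$ and $\sigma$ is sufficiently small. We first prove an energy estimate that is uniform in $\sigma$.

**Lemma B.2.** *Let $s\in\{l,k\}$. Whenever $\mu_t\ge c_1$ and $\|u_t\|_l\le C_1$,*
$$\frac d{dt}\|u\|_s^2+c\|Gu\|_{s+1}^2\le C\|Gu\|^2+C\big([\phi]_2+\sigma^{2\gamma}\big)\big(1+\|u\|_s^2\big).\tag{B.3}$$
*The constants and the required smallness of $\sigma$ depend also on $c_1,C_1$.*

*Proof.* By (A.1), $[\mu]_{1+\gamma}\le C$. Let $J=(-\Delta)^{s/2}$ and $w=Ju$, and decompose
$$\partial_tw=\operatorname{div}(\mu\nabla J\phi)+\nabla\phi\cdot\nabla J\mu+\mathcal R.$$
Write $\theta=\xi-\xi'$. Then $\hat{\mathcal R}(\xi)=-\sum_{\xi'}q(\xi,\xi')\hat\mu(\theta)\hat\phi(\xi')$, where
$$q=\xi'\cdot\big(|\xi|^s\xi-|\xi'|^s\xi-|\theta|^s\theta\big).$$
The mean value theorem, applied separately for $|\theta|\le|\xi'|$ and $|\theta|>|\xi'|$, gives
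$$|q|\le C|\theta||\xi'|^{s+1}+C|\theta|^s|\xi'|^2.\tag{B.4}$$

We pair the equation with $w$. Using $J\mu=w+J\nu$, integration by parts and $s+1\le\beta$, we find
$$|\langle w,\nabla\phi\cdot\nabla J\mu\rangle|\le C[\phi]_2(1+\|w\|^2).$$
By Young's convolution inequality, the contribution of the second term in (B.4) obeys the same bound.

In the other terms, substitute $\phi=Ku+\zeta$. By (B.2), the contributions of $\zeta$ are at most $CT^{-5}\|w\|\le C\sigma^{2\gamma}\|w\|$. The principal term is
$$-\langle\nabla w,\mu\nabla Kw\rangle=-\int\mu|\nabla Gw|^2-\big\langle G(\mu\nabla w)-\mu\nabla Gw,\nabla Gw\big\rangle.$$
The last inner product and the contribution of the first term in (B.4) are together bounded by $C\Sigma$, where
$$\Sigma=\sum_{\xi,\xi'}\Big(|\xi||g(\xi)-g(\xi')|+|\theta|g(\xi')\Big)|\hat\mu(\theta)|\,|\hat w(\xi)|\,|\xi'|g(\xi')|\hat w(\xi')|.$$

We claim that
$$|\xi||g(\xi)-g(\xi')|+|\theta|g(\xi')\le C|\theta|^{1+\gamma}\big(g(\xi)+\sigma^{1/2}|\xi|g(\xi)+\sigma^\gamma\big).\tag{B.5}$$
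Both sides vanish for $\theta=0$, so let $|\theta|\ge1$.

- If $\sigma|\theta|\ge1$, use $|z|g(z)\le1/\sigma$ to bound the left side by $4|\theta|\le4\sigma^\gamma|\theta|^{1+\gamma}$.
- If $\sigma|\theta|<1$, then $g(\xi')\le g(\xi)+\sigma|\theta|$, and $|\nabla^2g|\le C\sigma^2/(1+\sigma|\xi|)$ on the segment from $\xi$ to $\xi'$. Taylor's formula gives
$$|\xi||g(\xi)-g(\xi')|\le|\theta|\,\sigma^2|\xi|^2g(\xi)+C\sigma|\theta|^2.$$
Splitting at $\sigma|\xi|=\sigma^{-1/2}$ shows that $\sigma^2|\xi|^2g(\xi)\le\sigma^{1/2}|\xi|g(\xi)+C\sigma$. Since $\sigma|\theta|\le(\sigma|\theta|)^\gamma$, (B.5) follows.

By (B.5) and Young's convolution inequality,
$$\Sigma\le C\big(\|Gu\|_s+\sigma^{1/2}\|Gu\|_{s+1}+\sigma^\gamma\|u\|_s\big)\|Gu\|_{s+1}.$$
Finally, $\|Gu\|_s\le\epsilon\|Gu\|_{s+1}+C_\epsilon\|Gu\|$ for every $\epsilon>0$. Taking $\epsilon$ and $\sigma$ small and using $\int\mu|\nabla Gw|^2\ge c_1\|Gu\|_{s+1}^2$ proves (B.3). ∎

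**Proposition B.3 (Initial Phase).** *Let $t_0=\log^2(1/\sigma)$. There are constants $\Lambda_0$ and $C$ such that, for all sufficiently small $\sigma$,*
$$\Lambda(t_0)\le\Lambda_0,\qquad\|u_{t_0}\|\le C\sigma^k.$$

*Proof.* Let $z_t=\mu_t-\rho_t$. Choose a constant $\epsilon_0>0$ so small that $\|z_t\|_l\le\epsilon_0$ implies $\|z_t\|_\infty\le\frac12\inf\rho$. Let $[0,t']\subset[0,t_0]$ be the largest interval on which $\|z_t\|_l\le\epsilon_0$. On it, $c\le\mu_t\le C$ and $\|u_t\|_l\le C$, so Lemma B.2 applies. All estimates below are on this interval.

**Step 1: Decay.** By (B.2) and Young's inequality,
$$\frac d{dt}\|Gu\|^2\le-c\|\nabla Ku\|^2+CT^{-10}.$$
For $s\in\{l,k\}$, splitting the frequencies at $1/\sigma$ gives
$$\|Gu\|\le C\|\nabla Ku\|+\sigma^s\|u\|_s,\qquad\|u\|\le C\|Gu\|+\sigma^s\|u\|_s.$$
Since $T^{-5}\le\sigma^s$, a bound $\sup_{[0,t']}\|u\|_s\le C$ implies
$$\|u_t\|\le C(e^{-ct}+\sigma^s).\tag{B.6}$$
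This applies with $s=l$. As $t_0=\log^2(1/\sigma)$, every fixed positive power of $\|Gu_t\|$ has a bounded integral over $[0,t']$.

**Step 2: Regularity.** By (A.1) and interpolation, for some $\vartheta\in(0,1)$ and every $\epsilon>0$,
$$[\phi]_{2+\gamma}\le C\|Gu\|^\vartheta\|Gu\|_{l+1}^{1-\vartheta}+T^{-5}\le\epsilon\|Gu\|_{l+1}^2+C_\epsilon\|Gu\|^{2\vartheta/(1+\vartheta)}+T^{-5}.$$
Insert this into (B.3) with $s=l$, choose $\epsilon$ small, and integrate. We obtain $\int_0^{t'}\|Gu\|_{l+1}^2\le C$, and hence $\Lambda(t')\le\Lambda_0$ for a constant $\Lambda_0$. Gronwall's inequality in (B.3) with $s=k$ then gives $\|u_t\|_k\le C$.

**Step 3: Closing the argument.** The difference $z$ satisfies
$$\partial_tz=\operatorname{div}(\rho\nabla z)+\operatorname{div}(z\nabla\phi)+\operatorname{div}\big(\rho\nabla(Ku-u+\zeta)\big).$$
Here $\|\nabla\phi\|_\infty\le C$ and $\|Ku-u\|_1\le\sigma^{1/2}\|u\|_{3/2}\le C\sigma^{1/2}$. Thus $\frac d{dt}\|z\|^2\le C\|z\|^2+C\sigma$. Together with (B.6) and Lemma B.1, this gives
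$$\|z_t\|\le C\min\{\sigma^{1/2}e^{Ct},\ e^{-ct}+\sigma^l\}\le C\sigma^{c}.$$
Since $\|z_t\|_k\le C$ and $l<k$, interpolation yields $\|z_t\|_l\le\epsilon_0/2$ for small $\sigma$. By continuity, $t'=t_0$. The bound on $\|u_{t_0}\|$ is now (B.6) with $s=k$. ∎

### B.3 The Long-Time Phase

We return to general $\sigma\le\bar\sigma$ and $t_\star\ge\sigma^{-b}$. Define the nonincreasing function
$$\delta(t)=\frac{N(t)^{-1-d/2-3\gamma}}{\log\bar t}.$$
Since $\log\bar t=\sigma^2N(t)^2$ and $\beta\ge2+d/2+5\gamma$,
$$N(t)^{-\beta-1}\le CN(t)^{-2\gamma}\delta(t).\tag{B.7}$$

**Proposition B.4 (Long-Time Phase).** *Let $\Lambda_0\ge0$, and suppose that some $t_0\in[0,t_\star]$ satisfies*
$$\Lambda(t_0)\le\Lambda_0,\qquad\|u_{t_0}\|_{-1}\le N_0^{-\gamma}\delta(t_\star).\tag{B.8}$$
*If $t_\star$ is sufficiently large, then $\Lambda(T)\le\Lambda_0+1$. Moreover, there is a constant $B_0\ge1$ such that $T\ge t_\star^{B_0}$ implies*
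$$\|u_T\|_{-1}\le CN(T)^{-\beta-1},\qquad\|u_T\|\le CN(T)^{-\beta}.\tag{B.9}$$
*The constants and the threshold for $t_\star$ may depend on $\Lambda_0$, but not on $T$ or $\sigma$.*

*Proof.* Let $[t_0,T']\subset[t_0,T]$ be the largest interval on which
$$\Lambda(t)\le\Lambda_0+1,\qquad\|u_t\|_{-1}\le\delta(t).\tag{B.10}$$
Lemma A.2 applies on this interval with $\bar\Lambda=\Lambda_0+1$. With its constant $A_0$, put
$$A=2A_0(\beta+2)/\gamma,\qquad t_j=t_\star^{A^{2j}}\quad(j\ge1),\qquad N_j=N(t_j)=A^jN_0\quad(j\ge0).$$
For each $j$ with $t_j\le T'$, set
$$I_j=[t_j,\min\{t_{j+1},T'\}],\qquad D_j=\|u_{t_j}\|_{-1},\qquad \bar D_j=\sup_{t\in I_j}\|u_t\|_{-1}+N_j^{-\beta-1}.$$
On $I_j$, the quantities $N(t)$, $\log\bar t$ and $\delta(t)$ vary by at most constant factors. By (B.7) and (B.10), $\bar D_j\le2\delta(t_j)$.

**Step 1: Length of the trajectory.** Let $V(t)=\|\nabla\phi_t\|$. By (B.2),
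$$\mathcal E=\langle u,\phi\rangle+\langle G(\nu-\alpha),G(\mu-\alpha)\rangle\le\|u\|_{-1}V+T^{-5/2}\mathcal E^{1/2}.$$
Hence $\mathcal E\le2\bar D_jV+T^{-5}$ on $I_j$. Let $\epsilon\ge T^{-5}$ be the value of $\bar t^{\,-5}$ at the right endpoint of $I_j$. From (2.2) and $\mu_t\ge c$,
$$-\frac d{dt}\log(\mathcal E+\epsilon)\ge\frac{cV^2}{\bar D_jV+\epsilon}\ge\frac c{\bar D_j}\Big(V-\frac\epsilon{\bar D_j}\Big).$$
We have $\mathcal E\le\mathcal E(0)\le C$, and Lemma A.1 gives $|I_j|\epsilon\le N_j^{-2b}\le\bar D_j^2$. Integration yields
$$\int_{I_j}V\,dt\le C\bar D_j\log\bar t_j.\tag{B.11}$$

By (A.1) and Lemma A.1, $[\phi_t]_{2+\gamma}\le CN_j^{1+d/2+\gamma}V(t)+\bar t^{\,-5}$ on $I_j$. Summing (B.11) and using $\bar D_j\le2\delta(t_j)$, we find
$$\Lambda(T')\le\Lambda_0+C\sum_{j\ge0}N_j^{-2\gamma}+2t_\star^{-4}\le\Lambda_0+\tfrac12.\tag{B.12}$$

**Step 2: Freezing the tangent operator.** Fix $j$, and put $M=A_0N_j$ and $m=P_M\mu_{t_j}$. By Lemma A.2, $c\le m\le C$.

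For $t\in I_j$, split $u_t$ at frequency $A_0N(t)$. Lemma A.2 and (A.1) give $\|u_t\|_\infty\le CN_j^{1+d/2}\bar D_j$. Since $\mu_t-m=u_t-u_{t_j}+(\mu_{t_j}-m)$, it follows that
$$\|\mu_t-m\|_\infty\le CN_j^{-3\gamma}/\log\bar t_j.\tag{B.13}$$
The error satisfies
$$\partial_tu=-\mathcal T_mu-\mathcal L_m\zeta+\operatorname{div}\big((\mu-m)\nabla\phi\big).$$
Duhamel's formula, together with (2.3), (B.2), (B.11) and (B.13), gives for $t\in I_j$
$$\big\|u_t-e^{-(t-t_j)\mathcal T_m}u_{t_j}\big\|_{-1}\le CT^{-4}+CN_j^{-3\gamma}\bar D_j\le CN_j^{-3\gamma}\bar D_j.\tag{B.14}$$
The last inequality uses $T\ge N_j^{b/2}$. Taking the supremum over $I_j$ and absorbing the right side, we obtain
$$\bar D_j\le C\big(D_j+N_j^{-\beta-1}\big).\tag{B.15}$$

**Step 3: An approximate source condition.** Let $\psi$ be the mean-zero solution of $\mathcal L_m\psi=m-\nu$. Then $\|\psi\|\le C$. Put $Q=N_{j+1}/2$. We claim that
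$$\|\psi-P_Q\psi\|_1\le CN_j^{-\beta-1}.\tag{B.16}$$

Let $h=h(M)$, and let $\Omega$ be the Fourier multiplier with symbol $\omega(\xi)=\exp(h\min\{|\xi|,Q\})$. The operator $\Omega m\Omega^{-1}-m$ has Fourier matrix entries $(\omega(\xi)/\omega(\xi')-1)\hat m(\xi-\xi')$. Its norm on $L^2$ is therefore at most
$$\sum_{0<|\theta|\le M}(e^{h|\theta|}-1)|\hat m(\theta)|\le2h^\gamma[m]_{2\gamma},$$
where we used $e^x-1\le x^\gamma e^x$ and (A.2). Furthermore,
$$[m]_{2\gamma}\le[\nu]_{2\gamma}+CM^{1+d/2+2\gamma}D_j\le C.$$
Since $h$ is small when $N_0$ is large, this operator norm is at most $\frac12\inf m$.

Testing the equation for $\psi$ with $\Omega^2\psi$ now gives
$$\|\Omega\psi\|_1\le C\big(\|\Omega m\|_{-1}+\|\Omega\nu\|_{-1}\big).$$
The first norm on the right is at most $e^{hM}\|m\|\le CM^\gamma$. For the second, convexity of $r\mapsto hr-(\beta+1)\log r$ on $[1,Q]$ gives
$$\|\Omega\nu\|_{-1}\le R\sup_{\xi\ne0}\omega(\xi)|\xi|^{-\beta-1}\le R\max\{2,\ e^{hQ}Q^{-\beta-1}\}.$$
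Finally, $\|\psi-P_Q\psi\|_1\le e^{-hQ}\|\Omega\psi\|_1$, and $e^{hQ}=M^{\beta+2}$ by the choice of $A$. This proves (B.16).

**Step 4: The recursion.** Suppose that $t_{j+1}\le T'$, and write
$$u_{t_j}=\mathcal L_mP_Q\psi+\mathcal L_m(\psi-P_Q\psi)+(\mu_{t_j}-m).$$
By (B.16) and Lemma A.2, the last two terms have $\|\cdot\|_{-1}$ norm at most $CN_j^{-\beta-1}$. For the first, note that $e^{\sigma^2Q^2/2}=t_{j+1}^{1/8}$ and $t_{j+1}-t_j\ge t_{j+1}/2$. Thus (2.3) and Lemma A.1 give
$$\big\|e^{-(t_{j+1}-t_j)\mathcal T_m}\mathcal L_mP_Q\psi\big\|_{-1}\le Ct_{j+1}^{-3/8}\le CN_j^{-\beta-1}.$$
Combining these bounds with (2.3) and (B.14) yields
$$D_{j+1}\le CN_j^{-\beta-1}+CN_j^{-3\gamma}\bar D_j.\tag{B.17}$$

**Step 5: Conclusion.** For every $j$ with $t_j\le T'$ we have $D_j\le CN_0^{-\gamma}\delta(t_j)$. For $j=0$ this is (B.8). For $j\ge1$ it follows from (B.17), (B.7) and $\bar D_{j-1}\le2\delta(t_{j-1})$. By (B.15) and (B.7),
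$$\|u_t\|_{-1}\le CN_0^{-\gamma}\delta(t)\le\tfrac12\delta(t)\qquad(t_0\le t\le T').$$
With (B.12), both inequalities in (B.10) are therefore strict. Continuity forces $T'=T$.

Now put $y_j=N_j^{\beta+1}D_j$. By (B.15) and (B.17),
$$y_{j+1}\le C+N_0^{-2\gamma}y_j,\qquad y_0\le N_0^{\beta+1}.$$
Hence $y_j\le2C+1$ for $j\ge j_0:=\lceil(\beta+1)/(2\gamma)\rceil$. Set $B_0=A^{2j_0}$. If $T\ge t_\star^{B_0}$, then $T\in I_j$ for some $j\ge j_0$, and (B.15) gives the first bound in (B.9). For the second, let $N=N(T)$ and apply Lemma A.2:
$$\|u_T\|\le A_0N\|u_T\|_{-1}+N^{-\beta-1}+R(A_0N)^{-\beta}\le CN^{-\beta}.\qquad∎$$

### B.4 Proofs of Theorems 3.1 and 3.2 and of Corollary 3.3

Let $R'\ge R$ be the constant of Lemma D.1. We apply the preceding results with $\mathcal P(R',a/2)$ in place of $\mathcal P(R,a)$.

Take $t_\star=\sigma^{-b}$, so that $N_0=\sigma^{-1}\sqrt{b\log(1/\sigma)}$. For small $\sigma$,
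$$\log^2(1/\sigma)\le t_\star,\qquad C\sigma^k\le N_0^{-1-d/2-4\gamma}/\log t_\star.$$
Proposition B.3 thus supplies (B.8). Choose $\sigma_0$ small enough for Propositions B.3 and B.4, and set $B=bB_0$. We have proved that, for $\sigma\le\sigma_0$ and $T\ge\sigma^{-B}$,
$$P_{3N(T)}\alpha\in\mathcal P(R',a/2)\quad\Longrightarrow\quad\Lambda(T)\le C,\ \ \ c\le\mu_t\le C\text{ on }[0,T],\ \ \text{ and (B.9) holds.}\tag{B.18}$$

We also use that two densities bounded below by $c$ satisfy
$$W_2(\mu,\mu')\le c^{-1/2}\|\mu-\mu'\|_{-1}.\tag{B.19}$$
This is the Benamou–Brenier formula, applied to their linear interpolation with flux $\nabla(-\Delta)^{-1}(\mu'-\mu)$.

*Proof of Theorem 3.1.* Let $T\ge\sigma^{-B}$ and $N=N(T)$. By (A.1), $P_{3N}\nu^\dagger\in\mathcal P(R,a/2)$ if $\sigma_0$ is small. Also,
$$\|\nu^\dagger-P_{3N}\nu^\dagger\|_s\le RN^{s-\beta}\qquad(s=-1,0).$$
The density bounds and (3.1) now follow from (B.18) and (B.19), since $T$ is arbitrary. Moreover, $\mathcal E=\langle\mu_t-\nu^\dagger,\phi_t\rangle\le C\|\nabla\phi_t\|$. By (2.2), $\mathcal E'\le-c\mathcal E^2$, which gives the MMD bound.

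For the lower bound, fix $t\ge\sigma^{-B}$ and put $N=N(t)$. By (B.18), Lemma A.2 holds with the same $A_0$ for all targets in the class. Choose
$$\xi=(\lfloor A_0N\rfloor+1,0,\dots,0),\qquad\nu^\dagger(x)=1+\min\{R,1-a\}\,|\xi|^{-\beta}\cos(\xi\cdot x).$$
Then $\nu^\dagger\in\mathcal P(R,a)$ and $|\hat\mu_t(\xi)|\le N^{-\beta-2}$. For small $\sigma_0$, it follows that
$$\int\cos(\xi\cdot x)\,(\nu^\dagger-\mu_t)\ge cN^{-\beta}.$$
The test function has $L^2$ norm at most one and Lipschitz constant $|\xi|\le CN$. This proves both lower bounds. ∎

*Proof of Theorem 3.2.* Put $N=n^{1/(2\beta+d)}$. Condition (3.2) gives $T_n\ge n^B\ge\sigma^{-B}$ and $N(T_n)=N\ge1/\sigma_0$. On the event of Lemma D.1, (B.18) applies with $\nu=P_{3N}\nu_n$. Hence
$$\|\mu_{T_n}-\nu^\dagger\|\le\|u_{T_n}\|+\|\nu-\nu^\dagger\|\le CN^{-\beta}.$$
The KL bound follows from $\mathrm{KL}\le\chi^2$ and $\mu_{T_n}\ge c$.

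On the same event, (B.19) gives
$$W_2(\mu_{T_n},\nu^\dagger)\le CN^{-\beta-1}+C\|\nu-\nu^\dagger\|_{-1}.$$
By Lemma D.1, the right side has expectation at most $Cr_n$. The complementary event contributes at most $Ce^{-N^d}$, because the torus is bounded. ∎

*Proof of Corollary 3.3.* Take $\bar\sigma=\sigma$, $t_0=0$ and $\Lambda_0=0$. Fix $t_\star$ large enough for Proposition B.4, and put $\varepsilon=\frac12N_0^{-\gamma}\delta(t_\star)$. In both preceding proofs, $\|\nu-\nu^\dagger\|_{-1}\le CN(T)^{-\beta}\le\varepsilon$ once the horizon $T$ is large. In the empirical case this holds on the event of Lemma D.1. Thus (B.8) holds at time zero, and Proposition B.4 gives the conclusion of (B.18). The remaining arguments are unchanged. ∎

## Appendix C. Proof for Particle Gradient Descent

*Proof of Theorem 3.4.* Write $T=T_n$, and condition on data in the event of Lemma D.1, so that $\Lambda(T)\le C$. Lift the particles to $\mathbb R^d$, and equip $(\mathbb R^d)^p$ with the norm $|z|^2=\frac1p\sum_i|z_i|^2$. Define
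$$F(z)=\frac1p\sum_{i=1}^pG\delta_{z_i},\qquad\mathcal J(z)=\tfrac12\|F(z)-G\nu_n\|^2,\qquad\kappa^2=\sum_\xi|\xi|^4g(\xi)^2.$$
Then (2.5) is gradient descent on $\mathcal J$, and $\kappa\le C\sigma^{-2-d/2}\le T$. The first and second derivatives of $F$ have norm at most $\kappa$, and $\|F(z)-G\nu_n\|\le2\kappa$. Hence $\nabla\mathcal J$ is bounded by $2\kappa^2$ and is $3\kappa^2$-Lipschitz. The piecewise linear interpolation $Z(t)$ of the iterates therefore satisfies
$$|\dot Z+\nabla\mathcal J(Z)|\le6\kappa^4\eta.$$

Let $Y_i(t)$ be the characteristic of (2.1) started at $Z_i^0$. These points are independent with law $\mu_t$. Consequently, $\chi_t=F(Y(t))-G\mu_t$ satisfies $\mathbb E\|\chi_t\|^2\le\kappa^2/p$. We decompose
$$\nabla\mathcal J(Z)=F'(Z)^*\big(F(Z)-F(Y)\big)+F'(Z)^*\chi_t+\big(\nabla\phi_t(Z_i)\big)_{i\le p}.$$
Put $U=Z-Y$. Taylor's formula gives $\|F(Z)-F(Y)-F'(Z)U\|\le\kappa|U|^2/2$, so
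$$-\big\langle F'(Z)U,\,F(Z)-F(Y)\big\rangle\le-\|F'(Z)U\|^2+\tfrac\kappa2|U|^2\|F'(Z)U\|\le\kappa^2|U|^4.$$
It follows that, for almost every $t$,
$$\frac d{dt}|U|\le\big([\phi_t]_2+\kappa^2|U|^2\big)|U|+\kappa\|\chi_t\|+6\kappa^4\eta.$$

Let $\Xi=\int_0^T(\kappa\|\chi_t\|+6\kappa^4\eta)\,dt$. The assumptions on $p$ and $\eta$ give $\mathbb E\,\Xi\le7T^{-3}$. By Markov's inequality, $e^{\Lambda(T)+1}\Xi<T^{-2}$ with probability at least $1-C/T$. As long as $|U|\le T^{-2}$, we have $\int\kappa^2|U|^2dt\le1$, and Gronwall's inequality gives $|U|\le e^{\Lambda(T)+1}\Xi$. By continuity, $|U(T)|\le T^{-2}$ on this event.

Next, partition the torus into cubes of side comparable to $\ell\in(0,1]$. Matching mass within each cube first gives
$$\mathbb E\,W_2^2\Big(\frac1p\sum_i\delta_{Y_i(T)},\mu_T\Big)\le C\ell^2+C(\ell^dp)^{-1/2}.$$
With $\ell=p^{-1/(d+4)}\le1/T$, we conclude that
$$\mathbb E\,W_2(\mu^{p,T/\eta},\mu_T)\le C/T\le C/n.$$
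Data outside the event of Lemma D.1 contribute at most $C\exp(-n^{d/(2\beta+d)})$. Theorem 3.2 and the triangle inequality complete the proof. ∎

## Appendix D. Probabilistic Bounds

**Lemma D.1.** *Let $N=n^{1/(2\beta+d)}$ be sufficiently large, and put $\nu=P_{3N}\nu_n$. There is a constant $R'\ge R$ such that, with probability at least $1-e^{-N^d}$,*
$$\nu\in\mathcal P(R',a/2),\qquad\|\nu-\nu^\dagger\|\le CN^{-\beta}.$$
*Moreover, $\mathbb E\|\nu-\nu^\dagger\|_{-1}^2\le Cr_n^2$.*

*Proof.* Each empirical Fourier coefficient has variance at most $1/n$. Hence
$$\mathbb E\|\nu-\nu^\dagger\|_{-1}^2\le R^2N^{-2\beta-2}+\frac1n\sum_{0<|\xi|\le3N}|\xi|^{-2}\le Cr_n^2.$$
For the same reason, $S=\|P_{3N}(\nu_n-\nu^\dagger)\|$ satisfies $\mathbb ES\le C(N^d/n)^{1/2}=CN^{-\beta}$.

The variable $S$ is the supremum of $\int f\,d(\nu_n-\nu^\dagger)$ over real trigonometric polynomials with $f=P_{3N}f$ and $\|f\|\le1$. These have variance at most $v=\|\nu^\dagger\|_\infty\le C$, and their centered versions are bounded by $H=CN^{d/2}$. For such a supremum, the inequality of Bousquet (2002) gives
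$$\mathbb P\Big(S>2\,\mathbb ES+\sqrt{2vx/n}+\frac{4Hx}{3n}\Big)\le e^{-x}\qquad(x>0).$$
Take $x=N^d\le\sqrt n$. Then $S\le CN^{-\beta}$ with the stated probability.

On this event, $\|\nu-\nu^\dagger\|\le CN^{-\beta}$ and $\|\nu\|_\beta\le R+(3N)^\beta S\le R'$. Finally, (A.1) gives $\|\nu-\nu^\dagger\|_\infty\le CN^{d/2-\beta}\le a/2$. Since $\int\nu=1$, we have $\nu\in\mathcal P(R',a/2)$. ∎
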